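# Sharp Phase Transitions for Multi-task Learning with Any Convex Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task learning (MTL) couples many regression tasks through a regularizer so that each task needs few observations. Liu (2023) asks whether guarantees for the trace norm can dispense with isotropic features, task diversity and a large number of tasks, and leaves other regularizers open. This paper studies the number of observations per task at which recovery becomes possible. It covers every convex regularizer, every parameter matrix, Gaussian features with arbitrary covariances, and any number $T$ of tasks.

We prove that the probability of exact recovery always rises from near zero to near one within $\mathcal O(\sqrt{m_*})$ observations of a threshold $m_*$. This window depends neither on $T$ nor on the dimension $d$. For symmetric tasks it shrinks to $\mathcal O(1+\sqrt{m_*/\ln 2T})$. We locate the threshold by a new geometric parameter, the bottleneck width $w$, and show that $|\sqrt{m_*}-w|=\mathcal O(\sqrt{\ln 2T})$. All three bounds are optimal. For the trace norm with well-conditioned covariances, $m_*$ has order $r+d\ell$ up to an additive $\ln 2T$, where $r$ is the rank and $\ell$ is the largest leverage score of a task.

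**Keywords:** Multi-task learning; Convex regularization; Phase transitions; Trace norm

## 1. Introduction

Multi-task learning (MTL) fits related tasks together, so that the data of one task make up for what another lacks (Caruana, 1997). A standard way to express relatedness is a convex regularizer on the $d\times T$ matrix of task parameters, such as the trace norm or a group norm.

Early guarantees for the trace norm need the number $m$ of observations per task to exceed $d$ (Rohde and Tsybakov, 2011). Later work treats $m<d$ for particular low-rank estimators, with rates stated up to constant or logarithmic factors (Tripuraneni et al., 2021; Boursier et al., 2022). Liu (2023) proposes to remove the assumptions of isotropy, task diversity and $T>d$ by means of Gordon's inequality. However, the formal upper bound there assumes $\sqrt{1/T}-\sqrt{1/m}\ge 3/(4\sqrt2)$, which forces $T\le3$. Its proof also represents the whole design by one $m\times T$ Gaussian matrix. That representation is valid for each parameter matrix separately, but not jointly. The question behind that work therefore remains:

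> *Given any convex regularizer and any collection of tasks, how many observations per task are necessary and sufficient?*

For one task the answer is known. Gordon's escape theorem gives a sufficient sample size (Gordon, 1988; Chandrasekaran et al., 2012). Amelunxen et al. (2014) prove that every convex recovery program has a phase transition at the statistical dimension of its descent cone. Three obstacles prevent the use of this theory in MTL:

1. The design is block diagonal and lacks rotation invariance. The statistical dimension can give the wrong order (Theorem 6).
2. Gaussian min-max theorems for several matrices (Dhifallah and Lu, 2021; Akhtiamov et al., 2024) yield asymptotics for particular MTL formulations (Alrashdi et al., 2026). But the probability comparison of Akhtiamov et al. loses a factor $2^T$.
3. A union bound over tasks costs $\ln T$ observations per task. This exceeds the entire budget in the regime $m<\ln T$ emphasized by Boursier et al. (2022).

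For block diagonal designs, Eftekhari et al. (2015) prove restricted isometry bounds for sparse vectors. Monajemi and Donoho (2017) compute transitions for problems that separate over the blocks. We know of no general transition theorem for problems that couple a growing number of blocks.

**Contributions.** This paper proves such a theorem. The main technical step shows that the Gaussian surface area of the set of designs on which recovery fails is controlled by the benefit of two more observations. Combined with isoperimetry, this gives an inequality that can be summed over tasks without a union bound.

**Theorem 1 (Informal upper bounds)** *Every convex MTL program has a threshold $m_*$. Exact recovery fails with high probability for $m\le m_*-\omega$ and succeeds with high probability for $m\ge m_*+\omega$, where*

$$\omega=\mathcal O(\sqrt{m_*})\ \text{ always},\qquad \omega=\mathcal O\big(1+\sqrt{m_*/\ln 2T}\big)\ \text{ for symmetric tasks}.$$

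*Let $K$ be the whitened descent cone, and let $h_1,\dots,h_T$ be independent standard Gaussian vectors. Then*

$$\sqrt{m_*}=E\sup_{\Delta\in K\setminus\{0\}}\ \min_{t:\,\Delta_t\ne0}\frac{\langle h_t,\Delta_t\rangle_+}{\|\Delta_t\|}\ \pm\ \mathcal O(\sqrt{\ln 2T}).$$

For symmetric tasks, we further show that the expectation above equals $\sqrt{\delta(K)/T}$ up to an additive polylogarithmic term, where $\delta(K)$ is the statistical dimension. Observations that each see one task are then as useful as observations of the whole matrix.

**Theorem 2 (Informal lower bounds)** *None of the three error terms in Theorem 1 can be improved by more than a constant factor.*

## 2. Main Results

We write $\Delta_t$ for the $t$-th column of a matrix $\Delta$, and $'$ for transposition. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The Euclidean projection onto $K$ is $\Pi_K$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letters $c,C$ denote positive universal constants.

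Consider the model

$$y_t=X_tM_t^*+\epsilon_t,\qquad X_t=G_t\Sigma_t^{1/2},\qquad t=1,\dots,T. \tag{1}$$

Here $G_t\in\mathbb R^{m\times d}$ is standard Gaussian, $\epsilon_t\sim\mathcal N(0,\sigma^2I_m)$, and all these variables are independent. The matrices $\Sigma_t\succ0$ and $M^*\in\mathbb R^{d\times T}$ are arbitrary. Let $R$ be a lower semicontinuous convex regularizer that is finite at $M^*$. Its descent cone is

$$D:=\{\Delta: R(M^*+\tau\Delta)\le R(M^*)\text{ for some }\tau>0\}.$$

When $\sigma=0$, the matrix $M^*$ is the unique solution of

$$\min_M R(M)\quad\text{subject to}\quad X_tM_t=y_t\ \text{ for all }t \tag{2}$$

exactly when no nonzero $\Delta\in D$ has $X_t\Delta_t=0$ for all $t$. The same condition on the closure of $D$ says that restricted strong convexity holds on $D$ with some positive constant. The whitening map $\Delta\mapsto(\Sigma_t^{1/2}\Delta_t)_t$ reduces both conditions to the following one.

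Throughout, a *cone* is a convex cone $K\ne\{0\}$ in $\mathbb R^{d\times T}$ that contains $0$ and is $\sigma$-compact, that is, a countable union of compact sets. Nontrivial whitened descent cones and their closures qualify. *Success* is the event

$$K\cap(\ker G_1\times\dots\times\ker G_T)=\{0\}.$$

Let $p(m_1,\dots,m_T)$ be its probability when task $t$ has $m_t$ observations. This function is nondecreasing in each argument. Define

$$p(m):=p(m,\dots,m),\qquad m_*:=\min\{m:p(m)\ge1/2\}\in\{1,\dots,d\}.$$

We call $K$ *symmetric* if, for all tasks $s,t$, some map $\Delta\mapsto(O_j\Delta_{\pi(j)})_j$ takes $K$ onto itself, where the $O_j$ are orthogonal and $\pi$ is a permutation with $\pi(s)=t$.

### 2.1. Width of the Transition

**Theorem 3** *Let $K$ be any cone. Put $\Lambda=T$ if $K$ is symmetric and $\Lambda=1$ otherwise. For $0<\eta<1/2$, let*

$$\omega:=C\ln(1/\eta)\left(1+\sqrt{\frac{m_*}{\ln(\Lambda/\eta)}}\right).$$

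*Then $p(m)\ge1-\eta$ for $m\ge m_*+\omega$, and $p(m)\le\eta$ for $m\le m_*-\omega$.*

In general the window is $C\big(\sqrt{m_*\ln(1/\eta)}+\ln(1/\eta)\big)$, however many tasks are coupled. For symmetric tasks with $m_*\le\ln T$, the transition takes only $\mathcal O(\ln(1/\eta))$ observations per task.

### 2.2. Location of the Transition

Let $H=(h_1,\dots,h_T)$ be a standard Gaussian $d\times T$ matrix. The *bottleneck width* of $K$ is $w:=EW$, where

$$W(H):=\sup_{\Delta\in K\setminus\{0\}}\ \min_{t:\,\Delta_t\ne0}\frac{\langle h_t,\Delta_t\rangle_+}{\|\Delta_t\|}. \tag{3}$$

We also use $w_1:=E\sup\{\langle H,\Delta\rangle:\Delta\in K,\ \sum_t\|\Delta_t\|\le1\}$. A minimum is at most a weighted average, so $w\le w_1$.

The link between $W$ and recovery becomes exact when the sample sizes fluctuate slightly. For $\gamma>0$ and independent standard normals $\xi_i$, let

$$N_\gamma:=\max\{n\ge0:\xi_1^2+\dots+\xi_n^2<\gamma^2\}+B,$$

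where $B\in\{0,1\}$ is an independent fair coin. Thus $N_\gamma$ is about $\gamma^2$, with fluctuations of order $1+\gamma$. Let $\tilde p(\gamma)$ be the success probability when the $T$ sample sizes are independent copies of $N_\gamma$.

**Theorem 4** *Let $K$ be any cone, let $\gamma,x>0$, and put $\lambda=\sqrt{2\ln 2T}$.*

*(a) If $K$ contains no line, then $\tilde p(\gamma)=\mathbb P(W<\gamma)$.*

*(b) We have $\tilde p(\gamma)\ge1-e^{-x^2/2}$ if $\gamma\ge w+x$, and $\tilde p(\gamma)\le e^{-x^2/2}$ if $\gamma\le w-1-x$.*

*(c) We have $p(m)\ge1-2e^{-x^2/2}$ if $\sqrt m\ge w+\lambda+x$, and $p(m)\le2e^{-x^2/2}$ if $\sqrt m\le w-\lambda-1-x$. In particular, $|\sqrt{m_*}-w|\le\lambda+3$.*

The statistical dimension of a closed cone is $\delta(K):=E\|\Pi_KH\|_F^2$. It is the total number of observations needed when every observation is a Gaussian measurement of the entire matrix (Amelunxen et al., 2014).

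**Theorem 5** *If $K$ is closed and symmetric, then*

$$\sqrt{\delta(K)/T}-C\ln^{3/2}(2dT)\ \le\ w\ \le\ w_1\ \le\ \sqrt{\delta(K)/T}+\sqrt{2\ln T}.$$

Hence $Tm_*=(1+o(1))\,\delta(K)$ whenever $\delta(K)/T\gg\ln^3(2dT)$. Known values of the statistical dimension therefore give sharp MTL thresholds, even when $m$ is far below $d$.

### 2.3. The Trace Norm and Noisy Observations

Let $M^*$ have rank $1\le r<d$, with singular vectors $U\in\mathbb R^{d\times r}$ and $V\in\mathbb R^{T\times r}$. The leverage score of task $t$ is $\ell_t:=\|V'e_t\|^2$. Put $\ell:=\max_t\ell_t\in[r/T,1]$.

**Theorem 6** *Let $R=\|\cdot\|_*$ and $I_d\preceq\Sigma_t\preceq\kappa I_d$. Let $K$ be the whitening of $D$, of its closure, or of the strict descent directions together with $0$. Then*

$$\tfrac12\sqrt{(r+d\ell)/\kappa}-3\ \le\ w\ \le\ \sqrt\kappa\big(5\sqrt{r+d\ell}+\sqrt{2\ln T}\big),$$

*and $w_1\le\sqrt\kappa\big(\sqrt r+2\sqrt\ell(\sqrt d+\sqrt T)+\sqrt{2\ln T}\big)$.*

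So exact recovery needs neither isotropy, nor $T>d$, nor any condition on the nonzero singular values of $M^*$. A form of task diversity is necessary, and $\ell$ measures it. The statistical dimension would predict $\mathcal O(r+rd/T)$ observations per task, whatever the value of $\ell$.

The lower bound also applies to penalized least squares. Each penalized solution minimizes the trace norm among matrices with the same fitted values, and the matrices with this property form a closed set. If a strict descent direction lies in the kernel of the design, then $M^*$ is outside this set. The error then stays bounded away from zero as $\sigma\to0$, for every choice of a positive penalty parameter.

Above the threshold, a standard application of Gordon's inequality bounds the error. We record it for comparison with Liu (2023) and prove it in Appendix B.

**Proposition 7** *Let $K$ be the whitened descent cone of any $R$. Let $0<\eta<1/2$ and $\gamma:=w_1+C\sqrt{\ln(T/\eta)}$, and assume $\sqrt m>\gamma$. With probability at least $1-\eta$, every least squares estimator $\hat M$ over $\{R\le R(M^*)\}$ satisfies*

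$$\frac1T\sum_t\|\Sigma_t^{1/2}(\hat M_t-M^*_t)\|\le\frac{4\sigma\gamma\sqrt m}{(\sqrt m-\gamma)^2}.$$

For symmetric tasks, Theorem 5 shows that this bound begins to hold at the threshold for restricted strong convexity, up to logarithmic terms in $\sqrt m$. For the trace norm with $\kappa=\mathcal O(1)$, $\ell=\mathcal O(r/T)$ and $m\ge4\gamma^2$, it is $\mathcal O\big(\sigma\sqrt{(r+rd/T+\ln(T/\eta))/m}\big)$. Apart from the logarithm, this is the expression in Liu (2023). Here it bounds the average error of a task, rather than the Frobenius error.

### 2.4. Lower Bounds

**Theorem 8** *Fix $T\ge1$ and $0<\eta\le1/4$. For all sufficiently large $d$, the following hold, with $m_*\sim d/2$ in both cases.*

*(a) For some cone, at least $c\sqrt{m_*\ln(1/\eta)}$ integers $m$ satisfy $\eta<p(m)<1-\eta$.*

*(b) For some symmetric cone, at least $c\sqrt{m_*/\ln 2T}$ integers $m$ satisfy $1/4<p(m)<3/4$. If $T\ge C$, the same cone has $w-\sqrt{m_*}\ge\frac12\sqrt{\ln T}$.*

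## 3. Proofs

We use Gaussian concentration in the following form (Boucheron et al., 2013). A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. It deviates from its mean by $x$ or more in a given direction with probability at most $e^{-x^2/2}$. The maximum of $T$ such functions has mean at most the largest mean plus $\sqrt{2\ln T}$. We write $\chi_n$ for the norm of a standard Gaussian vector in $\mathbb R^n$.

### 3.1. Proof of Theorem 3

We first replace $K\setminus\{0\}$ by a convex set. Let $K_0:=K\cap(-K)$, which is a subspace. Let $K_+$ consist of $K\setminus K_0$ and those nonzero elements of $K_0$ whose first nonzero entry is positive. If $x,y\in K$ and $x+y\in K_0$, then $x,y\in K_0$. It follows that $K_+$ is convex. It is also $\sigma$-compact, and

$$K_+\subseteq K\setminus\{0\}\subseteq K_+\cup(-K_+). \tag{4}$$

Thus success means that $K_+$ misses $\prod_t\ker G_t$.

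Fix a task $t$ and closed convex cones $E_s\subseteq\mathbb R^d$ for $s\ne t$. Then $K_+$ meets $\prod_sE_s$ if and only if $E_t$ meets

$$S_t:=\{\Delta_t:\Delta\in K_+,\ \Delta_s\in E_s\text{ for all }s\ne t\}. \tag{5}$$

The set $S_t$ is convex and $\sigma$-compact. The intersection events below are measurable, because $\sigma$-compactness makes them countable unions of closed sets.

Let $\mathcal I(x):=\varphi(\Phi^{-1}(x))$ be the Gaussian isoperimetric profile. For $\gamma>0$, define the closed convex cone $B_\gamma(h):=\{x:\langle h,x\rangle\ge\gamma\|x\|\}$.

**Lemma 9 (One task)** *Let $S\subseteq\mathbb R^d$ be convex and $\sigma$-compact. Let $q(n)$ be the probability that $S$ meets the kernel of a standard Gaussian $n\times d$ matrix. Then, for $n\ge1$, $\gamma>0$ and $h\sim\mathcal N(0,I_d)$,*

$$\mathcal I(q(n))\le\sqrt n\,\big(q(n-1)-q(n+1)\big), \tag{6}$$

$$E\,q(N_\gamma)=\mathbb P\big(S\cap B_\gamma(h)\ne\emptyset\big). \tag{7}$$

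**Remark.** Identity (7) rewrites the classical Crofton and Steiner formulas. The surface area computation behind (6) is a Gaussian counterpart of the leading term in the tube formula of Amelunxen and Bürgisser (2015). Unlike a concentration bound, (6) controls the relative change of $q$ even when $q$ is as small as $1/T$. This is what the case of many tasks requires.

**Proof** Both claims are trivial if $S$ is empty or contains $0$. Both are preserved under increasing unions, and under decreasing intersections of compact sets. We may therefore assume first that $S$ is compact, and then that it is a full-dimensional polytope not containing $0$. Its conic hull $P$ is a polyhedral cone that contains no line.

For a face $F$ of $P$, let $N_F:=P^\circ\cap F^\perp$, where $P^\circ$ is the polar cone. Let $\alpha(\cdot)$ be the Gaussian measure of a polyhedral cone within its linear span. The intrinsic volumes of $P$ are $v_k:=\sum_{\dim F=k}\alpha(F)\alpha(N_F)$. The Crofton and Steiner formulas (Amelunxen et al., 2014; McCoy and Tropp, 2014) state that

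$$q(n)=2(v_{n+1}+v_{n+3}+\cdots)\quad(n\ge0),\qquad \mathbb P(\|\Pi_Ph\|\ge\gamma)=\sum_kv_k\,\mathbb P(\chi_k\ge\gamma). \tag{8}$$

The first formula gives $\frac12(q(n)+q(n+1))=\sum_{k>n}v_k$. Also, $\mathbb P(N_\gamma-B<k)=\mathbb P(\chi_k\ge\gamma)$. Hence $Eq(N_\gamma)=\mathbb P(\|\Pi_Ph\|\ge\gamma)$. The last event says precisely that $S$ meets $B_\gamma(h)$, which proves (7).

For (6), assume $n<d$, since otherwise $q(n)=0$. Consider the closed semialgebraic set

$$A:=\{G\in\mathbb R^{n\times d}:0\in GS\}.$$

Let $\nu$ denote Gaussian surface measure, that is, the standard Gaussian density times Hausdorff measure of codimension one. The Gaussian isoperimetric inequality (Borell, 1975) gives $\mathcal I(q(n))\le\nu(\partial A)$.

Take $G\in\partial A$. There is $x\in S$ with $Gx=0$. Moreover, $G$ is a limit of matrices $G_j$ with $0\notin G_jS$. Separating $0$ from $G_jS$ and passing to a subsequence gives a unit vector $u$ with $G'u\in P^\circ$. Let $F$ be the face containing $x$ in its relative interior. The functional $G'u$ is nonpositive on $F$ and vanishes at $x$. It therefore vanishes on $F$, so $G'u\in N_F$.

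Let $k=\dim F$, and let $G_F$ be the restriction of $G$ to the span of $F$. We have $G_Fx=0$ and $u'G_F=0$, so $G_F$ has rank $j<\min\{n,k\}$. The $n\times k$ matrices of rank $j$ form a manifold of codimension $(n-j)(k-j)$. This is at least $2$ unless $k=n$ and $j=n-1$. Up to a $\nu$-null set, $\partial A$ is thus covered by sets $A_F$ with $\dim F=n$, each defined by three conditions:

1. $G_F$ has rank $n-1$.
2. The null line of $G_F$ meets $F\setminus\{0\}$.
3. A unit left null vector $u$ of $G_F$ satisfies $G'u\in N_F\cup(-N_F)$.

The first condition defines a cylinder $Z\times\mathbb R^{n\times(d-n)}$, where $Z$ is the smooth hypersurface of $n\times n$ matrices of rank $n-1$. A standard Gaussian $n\times n$ matrix satisfies $\mathbb P(\sigma_{\min}\le\varepsilon)\le\varepsilon\sqrt n$ (Edelman, 1988). The two-sided $\varepsilon$-tube around $Z$ lies in $\{\sigma_{\min}\le\varepsilon\}$. Letting $\varepsilon\to0$ on compact pieces of $Z$ shows that the cylinder has surface measure at most $\sqrt n/2$.

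Normalize $\nu$ on this cylinder to a probability measure. By rotation invariance, the null line of $G_F$ is uniform in the span of $F$. The restriction of $G$ to $F^\perp$ is standard Gaussian and independent of $G_F$. So, given $G_F$, the vector $G'u$ is standard Gaussian in $F^\perp$. Conditions 2 and 3 therefore hold with probability at most $2\alpha(F)\cdot2\alpha(N_F)$. Summing over faces and using (8), we obtain

$$\nu(\partial A)\le2\sqrt n\,v_n=\sqrt n\,\big(q(n-1)-q(n+1)\big).\qquad\blacksquare$$

To sum (6) over tasks, we follow the influence method for sharp thresholds (Friedgut and Kalai, 1996; Keller et al., 2012). For $x\in[0,1]$, write

$$\underline x:=\min\{x,1-x\},\qquad J_n(x):=\underline x\sqrt{\min\{n,\ln(1/\underline x)\}}.$$

**Lemma 10 (Influences)** *Let $f$ be a $\{0,1\}$-valued function of $T$ independent random vectors, with mean $a\in(0,1)$. Let $f_t$ be its conditional mean given all vectors except the $t$-th. For $n\ge1$,*

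$$\sum_tEJ_n(f_t)\ge c\,\underline a\sqrt{\min\{n,\ln(\Lambda/\underline a)\}}$$

*holds with $\Lambda=1$. It holds with $\Lambda=T$ if the $f_t$ are identically distributed.*

Lemma 10 is proved in Appendix A.

We now make the sample size a continuous parameter. Let $s=n-1+u$, where $n\ge1$ is an integer and $0\le u\le1$. Independently give each task $n-1$, $n$ or $n+1$ observations, with probabilities $(1-u)/2$, $1/2$ and $u/2$. Let $f$ be the indicator of success, and put $Q(s):=Ef$.

The function $Q$ is continuous, nondecreasing and piecewise polynomial. It satisfies $p(m)\le Q(m)$ for $m\ge0$, and $Q(m-1)\le p(m)$ for $m\ge1$. Therefore $s_*:=\min\{s\ge0:Q(s)\ge1/2\}$ lies in $[m_*-2,m_*]$.

Condition on the sample sizes and designs of all tasks except $t$. Let $q_t(j)$ be the conditional probability of failure when task $t$ has $j$ observations. Put $D_t:=q_t(n-1)-q_t(n+1)$. For $0<u<1$, the product rule gives

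$$Q'(s)=\frac12\sum_tED_t.$$

By (5) and (6), $\mathcal I(q_t(n))\le\sqrt nD_t$. Since $1-f_t$ is an average of $q_t(n-1)$, $q_t(n)$ and $q_t(n+1)$, it differs from $q_t(n)$ by at most $D_t$. Differentiation shows that $J_n$ is $\sqrt n$-Lipschitz. The standard estimate $\mathcal I(x)\ge c\,\underline x\sqrt{\ln(1/\underline x)}$ gives $J_n\le C\mathcal I$. Hence

$$J_n(f_t)\le J_n(q_t(n))+\sqrt nD_t\le C\sqrt nD_t.$$

If $K$ is symmetric, the $f_t$ are identically distributed. In either case, Lemma 10 gives, wherever $0<Q<1$,

$$Q'(s)\ge c\,\underline{Q(s)}\,\sqrt{\min\Big\{1,\frac{\ln(\Lambda/\underline{Q(s)})}{s+1}\Big\}}. \tag{9}$$

Let $L=\ln(1/\eta)$. Suppose that $\underline{Q(s)}\ge\eta$, and put $b=|s-s_*|$. Between $s_*$ and $s$, the function $y=\ln(1/\underline Q)$ is monotone with values in $[0,L]$. Integrating (9) in the variable $y$ gives

$$cb\le\int_0^L\Big(1+\sqrt{\frac{m_*+b+1}{y+\ln\Lambda}}\Big)dy\le L+\frac{2L\sqrt{m_*}}{\sqrt{L+\ln\Lambda}}+2\sqrt{(b+1)L}.$$

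Since $L\ge\ln2$, this implies $b\le CL\big(1+\sqrt{m_*/(L+\ln\Lambda)}\big)$. Beyond this distance, $Q<\eta$ to the left of $s_*$ and $Q>1-\eta$ to its right. The inequalities between $p$ and $Q$ finish the proof, after enlarging $C$. ■

### 3.2. Proof of Theorem 4

Give the tasks independent sample sizes distributed as $N_\gamma$. Replace $\ker G_t$ by $B_\gamma(h_t)$ for $t=1,\dots,T$ in turn. At each step the other factors are closed convex cones, independent of task $t$. By (5) and (7), the probability of meeting $K_+$ does not change. Thus

$$1-\tilde p(\gamma)=\mathbb P\Big(K_+\cap\prod_tB_\gamma(h_t)\ne\emptyset\Big). \tag{10}$$

Define $W_+$ as in (3), with $K_+$ in place of $K\setminus\{0\}$. The event in (10) lies between $\{W_+>\gamma\}$ and $\{W_+\ge\gamma\}$. Its probability is continuous in $\gamma$, because the law of $N_\gamma$ is continuous in total variation. Hence

$$\tilde p(\gamma)=\mathbb P(W_+<\gamma).$$

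If $K$ contains no line, then $W_+=W$, which proves (a).

The function $W_+$ is $1$-Lipschitz in $H$. By (4), $W_+(H)\le W(H)\le\max\{W_+(H),W_+(-H)\}$. Taking expectations gives

$$EW_+\le w\le EW_++E|W_+-EW_+|\le EW_++1.$$

Gaussian concentration now proves (b).

Chernoff's bound shows that $\chi_m$ deviates from $\sqrt m$ by $\lambda$ or more in a given direction with probability at most $e^{-\lambda^2/2}=1/(2T)$. For $\gamma=\sqrt m-\lambda>0$, we have $\mathbb P(N_\gamma>m)\le\mathbb P(\chi_m<\gamma)$. So all $T$ sample sizes are at most $m$ with probability at least $1/2$, and

$$1-p(m)\le2\big(1-\tilde p(\sqrt m-\lambda)\big).$$

Likewise, $\mathbb P(N_\gamma<m)\le\mathbb P(\chi_m\ge\gamma)$ gives $p(m)\le2\tilde p(\sqrt m+\lambda)$. Together with (b), these prove the two probability bounds in (c). Taking $x=2$ gives the bound on $m_*$. ■

### 3.3. Proof of Theorem 5

Put $\gamma=\sqrt{\delta(K)/T}$ and $\Theta=\Pi_KH$. By symmetry, $E\|\Theta_t\|^2=\gamma^2$ for every $t$. Since $H-\Theta\in K^\circ$, every $\Delta\in K$ satisfies

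$$\langle H,\Delta\rangle\le\langle\Theta,\Delta\rangle\le\max_t\|\Theta_t\|\sum_t\|\Delta_t\|.$$

Each $\|\Theta_t\|$ is $1$-Lipschitz in $H$, so $w_1\le\gamma+\sqrt{2\ln T}$.

For the lower bound, we must turn a direction that is good for the average task into one that is good for every task. Define

$$\Gamma(H):=\{z\in\mathbb R^T:\text{some }\Delta\in K\text{ has }\|\Delta_t\|\le1\text{ and }z_t\le\langle h_t,\Delta_t\rangle\text{ for all }t\}.$$

This set is closed and convex, and lowering coordinates preserves membership. The distance $\operatorname{dist}(z,\Gamma(H))$ is $1$-Lipschitz in $H$. Its mean $\psi(z)$ is convex, nondecreasing in each coordinate, and invariant under a transitive group of permutations. Averaging over this group shows that $\psi(x\mathbf 1)\le\psi(z)$ whenever the coordinates of $z$ have average at least $x$.

Suppose that a deterministic finite set $\mathcal Z$ of such vectors meets $\Gamma(H)$ with probability at least $1/2$. Some $z\in\mathcal Z$ then lies in $\Gamma(H)$ with probability at least $1/(2|\mathcal Z|)$. By concentration, this probability is at most $e^{-\psi(z)^2/2}$. Therefore

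$$\psi(x\mathbf 1)^2\le2\ln(2|\mathcal Z|). \tag{11}$$

We first apply (11) with a coarse grid. Let $\beta=1+\sqrt{2\ln 8T}$. We may assume $\gamma>\beta$, since otherwise the lower bound is trivial. With probability at least $1/2$,

$$\max_t\|\Theta_t\|\le\gamma+\beta,\qquad\max_t\|h_t\|\le\sqrt d+\beta,\qquad\|\Theta\|_F\ge\sqrt T(\gamma-\beta).$$

On this event, the vector with coordinates $\langle h_t,\Theta_t\rangle/(\gamma+\beta)$ lies in $\Gamma(H)$. Its coordinates have absolute value at most $\sqrt d+\beta$. Their average is

$$\frac{\|\Theta\|_F^2}{T(\gamma+\beta)}\ge\frac{(\gamma-\beta)^2}{\gamma+\beta}\ge\gamma-3\beta.$$

Round the coordinates down to integers. Then (11) gives $\psi(x_0\mathbf 1)\le\rho_0$, where $x_0=\gamma-3\beta-1$ and $\rho_0^2=CT\ln(2dT)$.

We next improve this bound repeatedly. Suppose that $\psi(x\mathbf 1)\le\rho$ with $\rho\ge3$, and put $a=\sqrt{32\ln(T+1)}$. By Markov's inequality, with probability at least $1/2$ there is a vector $e\ge0$ with $\|e\|\le2\rho$ and $x\mathbf 1-e\in\Gamma(H)$. The integers $j_t=\lfloor e_t/a\rfloor$ satisfy

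$$\sum_tj_t\le\sum_tj_t^2\le4\rho^2/a^2,\qquad (x-a-aj_t)_t\in\Gamma(H).$$

At most $(T+1)^{4\rho^2/a^2}$ nonnegative integer vectors have such a small sum. So (11) gives

$$\psi\Big(\Big(x-a-\frac{4\rho^2}{aT}\Big)\mathbf 1\Big)^2\le2\ln2+\frac{\rho^2}4\le\frac{\rho^2}2.$$

Each step halves $\rho^2$. After $\mathcal O(\ln\rho_0)$ steps we reach a level $x$ with $\psi(x\mathbf 1)\le3$ and

$$x\ge x_0-Ca\ln\rho_0-\frac{8\rho_0^2}{aT}\ge\gamma-C\ln^{3/2}(2dT).$$

Finally, $W\ge x-\operatorname{dist}(x\mathbf 1,\Gamma(H))$. Indeed, when the right side is positive, some $\Delta\in K$ with columns of norm at most $1$ has every $\langle h_t,\Delta_t\rangle$ at least that large. Hence $w\ge x-3$. ■

### 3.4. Proof of Theorem 6

Let $\Pi_U=UU'$ and $\Pi_V=VV'$. The directional derivative of the trace norm at $M^*$ in direction $\Delta$ is

$$\langle UV',\Delta\rangle+\|(I-\Pi_U)\Delta(I-\Pi_V)\|_*. \tag{12}$$

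For the upper bounds, choose weights $b_t>0$. Let $A$ have columns $b_t\Sigma_t^{1/2}h_t$, and set

$$Y:=\|A\|\,UV'+(I-\Pi_U)A(I-\Pi_V).$$

By (12), $\langle Y,\Delta\rangle\le0$ on the closure of $D$. For such $\Delta$, the bound $\Sigma_t\succeq I$ gives

$$\sum_tb_t\langle h_t,\Sigma_t^{1/2}\Delta_t\rangle\le\langle A-Y,\Delta\rangle\le\sum_t\|A_t-Y_t\|\,\|\Sigma_t^{1/2}\Delta_t\|. \tag{13}$$

Thus $W\le\max_t\|A_t-Y_t\|/b_t$. Since $A-Y=\Pi_UA+(I-\Pi_U)A\Pi_V-\|A\|UV'$, we have

$$\|A_t-Y_t\|/b_t\le\|\Pi_U\Sigma_t^{1/2}h_t\|+2\|A\|\sqrt{\ell_t}/b_t.$$

The maximum of the first term has mean at most $\sqrt\kappa(\sqrt r+\sqrt{2\ln T})$. In law, $\sqrt\kappa\,h_t$ equals $\Sigma_t^{1/2}h_t$ plus an independent centered Gaussian vector. Jensen's inequality and Chevet's inequality (Gordon, 1985) therefore give

$$E\|A\|\le\sqrt\kappa\,E\|H\operatorname{diag}(b)\|\le\sqrt\kappa\big(\|b\|+\sqrt d\max_tb_t\big).$$

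Taking $b_t=\sqrt{\ell_t+r/T}$ makes this at most $2\sqrt{\kappa(r+d\ell)}$, which proves the upper bound on $w$. Taking $b_t=1$ in (13) proves the bound on $w_1$.

For the lower bound, fix a task $t$ with $\ell_t=\ell$. Put $a=UV'e_t/\sqrt\ell$ and $g=\Sigma_t^{1/2}h_t$. Define

$$g_1=(\Pi_U-aa')g,\qquad g_2=(I-\Pi_U)g,\qquad x=g_1+\ell g_2-\sqrt\ell\,\|g_2\|\,a.$$

For $\Delta=xe_t'$, expression (12) equals $\ell\|g_2\|(\sqrt{1-\ell}-1)$. This is negative almost surely, so $\Delta$ is a strict descent direction.

Let $\rho^2=\|g_1\|^2+\ell\|g_2\|^2$. Then $\|x\|^2\le2\rho^2$ and $\langle g,x\rangle\ge\rho^2-\rho|\langle g,a\rangle|$. Hence

$$W\ge\big(\rho-|\langle g,a\rangle|\big)/\sqrt{2\kappa}.$$

We have $E\rho^2\ge r-1+\ell(d-r)\ge(r+d\ell)/2-1$. Also, $\rho$ has variance at most $\kappa$, and $E|\langle g,a\rangle|\le\sqrt\kappa$. Therefore

$$w\ge\frac{\sqrt{(r+d\ell)/2}-1-2\sqrt\kappa}{\sqrt{2\kappa}}\ge\frac12\sqrt{\frac{r+d\ell}\kappa}-3.\qquad\blacksquare$$

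### 3.5. Proof of Theorem 8

We use nonnegativity constraints, a separable example of the kind studied by Monajemi and Donoho (2017). By Wendel (1962), the kernel of a Gaussian $m\times d$ matrix meets the nonnegative orthant only at $0$ with probability $\mathbb P(\operatorname{Bin}(d-1,1/2)<m)$. At $m=\lfloor d/2+z\sqrt d/2\rfloor$, this tends to $\Phi(z)$ as $d\to\infty$.

For (a), let $K$ consist of the matrices whose first column is nonnegative and whose other columns vanish. The transition from $\eta$ to $1-\eta$ has length asymptotic to $\sqrt d\,\Phi^{-1}(1-\eta)$. This is at least $c\sqrt{d\ln(1/\eta)}$.

For (b), let $K$ consist of all nonnegative matrices. The limiting success probability is now $\Phi(z)^T$, the distribution function of the maximum of $T$ standard normals. The interquartile range of this maximum is at least $c/\sqrt{\ln 2T}$, by its Gumbel limit. This proves the first claim.

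Let $z_T$ and $\mu_T$ be the median and mean of that maximum. We have $\sqrt{m_*}-\sqrt{d/2}\to z_T/\sqrt8$. On the other hand, $W=\max_t\|(h_t)_+\|$. The squared positive part of a standard normal has mean $1/2$ and variance $5/4$. So $\|(h_t)_+\|-\sqrt{d/2}$ converges in law to $\mathcal N(0,5/8)$, and concentration gives uniform integrability. Thus $w-\sqrt{d/2}\to\sqrt{5/8}\,\mu_T$.

Both $z_T$ and $\mu_T$ are asymptotic to $\sqrt{2\ln T}$ as $T\to\infty$. The limit of $w-\sqrt{m_*}$ is therefore asymptotic to $\frac{\sqrt5-1}2\sqrt{\ln T}$, which proves the second claim. ■

## 4. Conclusion

Every convex MTL program with Gaussian features has a sharp recovery threshold. The window does not grow with the number of tasks, and it shrinks when the tasks are symmetric. The bottleneck width locates the threshold, and for the trace norm it identifies leverage as the necessary form of task diversity.

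Three questions remain open. When all tasks have exactly the same sample size $m\lesssim\ln T$, Theorem 3 shows that the transition is sharp, but Theorem 4 does not locate it. Our error bound under noise has no matching lower bound. Finally, all our proofs use Gaussian features.

## Appendix A. Proof of Lemma 10

Replacing $f$ by $1-f$ if necessary, assume $a\le1/2$. For $L>0$, define

$$\mathcal S(L):=\sum_tE\big[\underline{f_t}\min\{L,\ln(1/\underline{f_t})\}\big].$$

Both $y/\sqrt{\min\{n,y\}}$ and $\sqrt{\min\{n,y\}}$ are nondecreasing in $y$, and their product is $y$. Applying this with $y=\min\{L,\ln(1/\underline{f_t})\}$ gives

$$\sum_tEJ_n(f_t)\ge\frac{\sqrt{\min\{n,L\}}}L\,\mathcal S(L). \tag{14}$$

For the first claim, take $L=\ln(1/a)$. Write $\operatorname{Ent}(Z)=EZ\ln Z-EZ\ln EZ$, and let $e(x)$ be the entropy $\operatorname{Ent}$ of $a+\operatorname{Bernoulli}(x)$. Subadditivity of entropy (Boucheron et al., 2013, Theorem 4.10), applied to $a+f$, states that

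$$e(a)\le\sum_tE\,e(f_t).$$

We have $e(0)=e(1)=0$ and $e''(x)=-1/(a+x)$. Therefore

$$e(x)=\int_0^1\frac{\min\{x,y\}\,(1-\max\{x,y\})}{a+y}\,dy.$$

The numerator is at most $\underline x$, so $e(x)\le\underline x\ln(1+1/a)\le2\underline xL$. Replacing $a$ by $0$ in the denominator gives $e(x)\le-x\ln x\le2\underline x\ln(1/\underline x)$. In the other direction,

$$e(a)\ge\int_a^1\frac{a(1-y)}{2y}\,dy=\frac a2\big(L-1+e^{-L}\big)\ge\frac{aL}8,$$

because $L\ge\ln2$. Thus $\mathcal S(L)\ge aL/16$, and (14) proves the first claim.

For the second claim, we may assume $T>1/a$. Otherwise $\ln(T/a)\le2\ln(1/a)$, and the first claim suffices. We use Keller's (2011) form of the theorem of Bourgain, Kahn, Kalai, Katznelson and Linial. It states that every measurable $f:[0,1]^T\to\{0,1\}$ with mean $a$ has a coordinate $t$ with

$$E\,\mathsf h(f_t)\ge c\,a(1-a)\frac{\ln T}T,\qquad \mathsf h(x):=-x\ln x-(1-x)\ln(1-x).$$

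This applies here, because each random vector can be written as a function of a uniform variable. The $f_t$ are identically distributed, so $\sum_tE\,\mathsf h(f_t)\ge c_1a\ln T$ for a universal $c_1>0$.

We now truncate, as in Keller et al. (2012). For all $x\in[0,1]$ and $L>0$,

$$\mathsf h(x)\le3\underline x\ln(1/\underline x)\le3\underline x\min\{L,\ln(1/\underline x)\}+3e^{-L}.$$

Take $L=C_1\ln T$, where $C_1\ge2$ is a universal constant so large that $3T^{1-C_1}\le c_1\ln T/(2T)$ for all $T\ge2$. Since $a>1/T$, we get $\mathcal S(L)\ge c_1a\ln T/6$. Finally, $L\ge2\ln T\ge\ln(T/a)$, so (14) proves the second claim. ■

## Appendix B. Proof of Proposition 7

Let $\mu$ be the infimum of $\sum_t\|G_t\Delta_t\|$ over $\Delta\in K$ with $\sum_t\|\Delta_t\|=1$. Following Akhtiamov et al. (2024, Lemma 1), consider the processes

$$\mathsf X_{\Delta,u}=\sum_t\big(u_t'G_t\Delta_t+z_t\|\Delta_t\|\big),\qquad \mathsf Y_{\Delta,u}=\sum_t\big(\|\Delta_t\|\langle g_t,u_t\rangle+\langle h_t,\Delta_t\rangle\big).$$

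They are indexed by such $\Delta$ and by unit vectors $u_t\in\mathbb R^m$. The variables $z_t,g_t,h_t$ are independent and standard Gaussian. The covariance of $\mathsf X$ minus that of $\mathsf Y$ is

$$\sum_t\big(\|\Delta_t\|\|\tilde\Delta_t\|-\langle\Delta_t,\tilde\Delta_t\rangle\big)\big(1-\langle u_t,\tilde u_t\rangle\big).$$

This is nonnegative, and it vanishes when $\Delta=\tilde\Delta$. Under these conditions, Gordon's (1985) inequality gives $E\inf_\Delta\max_u\mathsf X\ge E\inf_\Delta\max_u\mathsf Y$. Hence

$$E\mu\ge E\min_t\|g_t\|-w_1-E\max_tz_t\ge\sqrt m-1-w_1-2\sqrt{2\ln T}.$$

Since $\mu$ is $1$-Lipschitz, $\mu\ge\sqrt m-\gamma$ with probability at least $1-\eta/3$.

Because $\sqrt m>\gamma$, the quantity $b:=\max_t\|\epsilon_t\|$ is at most $2\sigma\sqrt m$ with probability at least $1-\eta/3$. Given the noise, the vectors $G_t'\epsilon_t$ have the joint law of the vectors $\|\epsilon_t\|h_t$. The Sudakov–Fernique inequality and concentration then show that, with probability at least $1-\eta/3$,

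$$\sum_t\langle G_t'\epsilon_t,\Delta_t\rangle\le b\gamma\sum_t\|\Delta_t\|\quad\text{for all }\Delta\in K.$$

Take $\Delta_t=\Sigma_t^{1/2}(\hat M_t-M_t^*)$, so that $\Delta\in K$. On the three events above, comparing the losses of $\hat M$ and $M^*$ gives

$$\frac{\mu^2}T\Big(\sum_t\|\Delta_t\|\Big)^2\le\sum_t\|G_t\Delta_t\|^2\le2\sum_t\langle G_t'\epsilon_t,\Delta_t\rangle\le4\sigma\gamma\sqrt m\sum_t\|\Delta_t\|.$$

Rearranging proves the proposition. ■
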